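# Multitask Learning with Optimal Regret: from Diluted Information Gain to Arbitrary Task Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for multitask and contextual kernel bandits are usually stated through the information gain of a joint kernel on tasks and actions. This quantity gives the optimal rate for one task. We show that it can be polynomially too large for several tasks, and we identify its replacement. The *diluted information gain* $\gamma_T^{\rm dil}$ is the largest information gain of a set $S$ of tasks when the horizon is divided by $|S|$. For every kernel and every task sequence fixed in advance, a polynomial-time algorithm has regret $\widetilde O\big(\sqrt{T\gamma_T^{\rm dil}}\big)$. We prove a matching lower bound for every kernel with a zero-reward action, and for every product of a task kernel with an action kernel of rank at least two. This determines the minimax regret of the gang of bandits on every graph, up to logarithmic factors. It also gives the minimax exponent of contextual Matérn bandits, which has a phase transition: when the smoothness is at most half the action dimension, contexts of any fixed dimension leave the exponent unchanged.

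## 1 Introduction

A learner who faces many related decision problems should be able to use the feedback from one of them to solve the others. A standard model of relatedness places the reward $f(i,x)$ of action $x$ in task $i$ in a ball of a reproducing kernel Hilbert space (RKHS). The model covers graph-regularized multitask learning [9], the gang of bandits [6], and contextual Gaussian process optimization [16].

The usual analysis treats $(i,x)$ as a single input and builds confidence intervals for $f$. At best, it yields regret $\widetilde O\big(\sqrt{T\gamma_T^{\rm mt}}\big)$, where $\gamma_T^{\rm mt}$ is the information gain of the joint kernel [20]. Sessa, Laforgue, Cesa-Bianchi and Krause [19] observed that the resulting intervals can be too wide by a factor $\sqrt N$ for $N$ tasks. They sharpened the intervals when the task graph is a clique, and asked about other graphs and kernels. Behind their question lies a more basic one: *given a description of how tasks are related, what is the smallest achievable regret?*

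We answer this question up to logarithmic factors. Let $\gamma(Z,\tau)$ be the maximum information gain of $\tau$ observations on a set $Z$, let $\mathcal X$ be the action set, and let $B$ bound the norm of $f$. Under a mild nondegeneracy condition, the minimax regret is

$$
\widetilde\Theta\Big(\min\Big\{T,\sqrt{T\gamma_T^{\rm dil}}\Big\}\Big),
\qquad
\gamma_T^{\rm dil}=\sup_{S}\ \gamma\Big(S\times\mathcal X,\ \frac{B^2T}{|S|}\Big),
\tag{1}
$$

where $S$ ranges over finite nonempty sets of tasks.

The division by $|S|$ has a simple explanation. A confidence interval must allow for the possibility that the whole norm of $f$ is spent on the current task. Large regret requires most of the revealed tasks to be hard at once, and they have to share that norm. Our algorithm exploits this by giving up valid confidence intervals. It controls the sum, over rounds, of the largest estimation error among the actions still under consideration.

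**Related work.** For a single task, Scarlett et al. [18] proved lower bounds for specific kernels. Ma and Scarlett [17] showed that $\sqrt{T\gamma_T}$ is nearly optimal for general kernels, which is the one-task case of (1). For several tasks, [6, 7, 16, 19, 20, 22] give upper bounds through the joint information gain or effective dimension.

Reductions to regression [1, 10] can beat the information gain when there are few actions, but their bounds grow polynomially with the number of actions. Hu and Simchi-Levi [11] study minimax regret for Sobolev kernels in episodic reinforcement learning; we do not compare rates across the two models. We know of no earlier characterization of multitask regret for arbitrary task kernels.

Several of our tools are borrowed. Separate data sets for successive elimination levels go back to Auer [2], and exploration in inverse proportion to the gap to Abe and Long [1]. Robust importance-weighted kernel estimates appear in [4], building on [5]. Our designs are $D_s$-optimal [15], a criterion related to transductive active learning [12]. They include the current round, as in [3, 21]. One step of our subspace construction follows online PCA [14], and we use the dyadic argument of Rademacher and Menshov. What is new is the quantity (1), the subspace it controls, the multiscale estimator, and the construction of hard instances from an arbitrary kernel.

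**Notation.** The letters $c,C$ denote positive universal constants unless stated otherwise. With $A=|\mathcal X|$, we set $L=\lceil\log_2(16AB^2T)\rceil$. Tildes hide powers of $L$, which does not depend on the number of tasks. We use matrix notation for operators.

## 2 Multitask Kernel Regression without Confidence Intervals

This section builds the estimator on which our regret bounds rest. The proofs of all results are in the Appendix.

### 2.1 Setting

Let $\mathcal I$ be any set of tasks and $\mathcal X$ a set of $A\ge2$ actions. Let $k$ be a kernel on $\mathcal I\times\mathcal X$ with $k(z,z)\le1$. The learner knows $k$, $T\ge2$ and $B\ge1$.

An *instance* consists of a function $f$ in the RKHS and tasks $i_1,\dots,i_T$, all fixed in advance. It is *admissible* if $\|f\|\le B$ and $|f(i_t,x)|\le1$ for all $t$ and $x$. The second condition is automatic when $B=1$. Playing $x_t$ in round $t$ returns $y_t=f(i_t,x_t)+\xi_t$, where the $\xi_t$ are i.i.d. with mean zero and variance at most one.

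Put $\phi(z)=Bk(z,\cdot)$, so that $f(z)=\langle\theta,\phi(z)\rangle$ with $\|\theta\|\le1$. The size of a vector $u$ on task $i$ is

$$
|u|_i=\max_{x\in\mathcal X}|\langle u,\phi(i,x)\rangle|.
$$

**Information gain.** For a finite set $Z$, define

$$
\gamma(Z,\tau)=\max\Big\{\ln\det\Big(I+\sum_{z\in Z}w_z\,k(z,\cdot)k(z,\cdot)^\top\Big):\ w\ge0,\ \sum_zw_z\le\tau\Big\}.
$$

This is the usual definition with fractional designs allowed and the factor $1/2$ omitted. It is increasing and concave in $\tau$. The multitask information gain is $\gamma_T^{\rm mt}=\sup_S\gamma(S\times\mathcal X,B^2T)$, and $\gamma_T^{\rm dil}\le\gamma_T^{\rm mt}$ is defined by (1).

### 2.2 The directions worth estimating

We first find, online, a subspace outside which no unit vector matters for many rounds.

The *pivots* of a finite set of vectors, given a subspace $V$, are obtained by greedy Gram–Schmidt. At step $j$, select a vector farthest from $V+\operatorname{span}(e_1,\dots,e_{j-1})$. Let $r_j$ be its distance and $e_j$ its normalized residual, with $e_j=0$ if $r_j=0$. Then $r_1\ge r_2\ge\cdots$. We write $r_j(i\mid V)$ for the pivots of $\{\phi(i,x):x\in\mathcal X\}$.

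Fix a power of two $D\le T$. Let $P_s$ project onto $\operatorname{span}\{e_j:2^s\le j<2^{s+1}\}$, and define

$$
\operatorname{load}(i\mid V)=\max_{n\in\{1,2,4,\dots,D\}}n\,r_n(i\mid V)^2,
\qquad
C(i\mid V)=\sum_{0\le s<\log_2D}2^{-s}P_s.
$$

**Algorithm 1 (subspace update).** Start from $V=\{0\}$. In round $t$:

1. While $\operatorname{load}(i_t\mid V)>D^2/T$, take a size $n$ attaining the load and add $e_1,\dots,e_n$ to $V$. If size $n$ has now been used $D/n$ times since the start, declare an *overflow* and stop.
2. Set $C_t=(D^2/T)\,C(i_t\mid V)$. While some unit vector $u\perp V$ satisfies $u^\top(C_1+\dots+C_t)u>D$, add $u$ to $V$.
3. Set $V_t=V$.

**Proposition 1.** *An overflow implies $\gamma_T^{\rm dil}\ge D\ln2$. Until an overflow occurs, $\dim V_t\le2LD$ and*

$$
\sum_{s\le t}|u|_{i_s}^2\le2LD\,\|u\|^2\qquad\text{for all }u\perp V_t.
\tag{2}
$$

### 2.3 A multiscale estimator

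Least squares on $V_t$ can amplify the neglected part of $f$. We instead decompose ridge regression into scales and keep, at each scale, the part that is informative about $V_t$.

Suppose that each round comes with a menu $M_t\subseteq\mathcal X$. We will choose a distribution $\nu_t$ on $\{i_t\}\times M_t$ and set

$$
\Lambda_t=\Lambda_{t-1}+\mathbb E_{z\sim\nu_t}\,\phi(z)\phi(z)^\top,\qquad\Lambda_0=0.
$$

An empty menu leaves $\Lambda$ unchanged and contributes zero to all sums over rounds.

Let $K=\lceil\log_2(B^2T)\rceil$, and let the columns of $U$ be an orthonormal basis of $V_t$. For $0\le j\le K$, suppressing the index $t$, define

$$
R_j=(\Lambda_t+2^jI)^{-1},\qquad G_j=R_jU(U^\top R_jU)^{-1}U^\top R_j,
$$

with $G_j=0$ if $V_t=\{0\}$. Put $Z_j=2^jR_{j+1}$ for $j<K$, and $Z_K=I$. The resolvent identity gives $R_0=\sum_jR_jZ_j$. We replace this ridge operator by $W_t$, and define an associated variance:

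$$
W_t=\sum_{j=0}^KG_jZ_j,\qquad v_t(z)=\sum_{j=0}^K\phi(z)^\top G_j\phi(z).
$$

The design $\nu_t$ is chosen so that

$$
\max_{x\in M_t}v_t(i_t,x)\le\mathbb E_{z\sim\nu_t}v_t(z)+1/T.
\tag{3}
$$

Both sides depend on $\nu_t$. Appendix A.3 shows that (3) is the approximate optimality condition of a concave maximization problem.

In each round with a nonempty menu, independently with probability $q$, we draw $z_t\sim\nu_t$ and observe $y_t$. The estimate is

$$
\hat f_t(z)=\sum_{s<t\ \text{observed}}\operatorname{clip}\Big(\frac{y_s}{q}\,\phi(z)^\top W_t\phi(z_s)\ ;\ \sqrt{v_t(z)/q}\Big),
\tag{4}
$$

where $\operatorname{clip}(\cdot\,;b)$ projects onto $[-b,b]$.

**Theorem 1 (cumulative uniform error).** *Fix an admissible instance, a sequence of menus and $q\in(0,1]$. If Algorithm 1 does not overflow, then with probability at least $1-1/T$,*

$$
\sum_t\ \max_{x\in M_t}\big(\hat f_t(i_t,x)-f(i_t,x)\big)^2\le\frac{5L^9D}{q}.
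$$

The theorem also applies to runs of fewer than $T$ rounds. It does not tell the learner in which rounds the error is large, and the next section shows that this knowledge is unnecessary.

## 3 Minimax Guarantees for Multitask Online Learning

In round $t$ the learner sees $i_t$, plays $x_t$ and observes $y_t$. Its regret is

$$
R^{\rm mt}(T)=\sum_{t=1}^T\Big(\max_xf(i_t,x)-f(i_t,x_t)\Big).
$$

Let $R^\star(T)$ be the minimax value of $\mathbb ER^{\rm mt}(T)$ over admissible instances, with standard Gaussian noise.

### 3.1 Algorithm and upper bound

**Algorithm 2.** Start with $D=1$. For the current $D$ and $\ell\ge0$, set

$$
\alpha=\sqrt{L^9D/T},\qquad\Delta_\ell=2^{1-\ell},\qquad q_\ell=\min\{1,\alpha/\Delta_\ell\}.
$$

Each level $\ell$ keeps its own copy of the estimator (4), with $q=q_\ell$. In round $t$:

1. Update $V_t$ by Algorithm 1. On overflow, double $D$, discard all stored information and begin the round again. If $D>T$, play arbitrarily from then on.
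2. Set $M=\mathcal X$. For $\ell=0,1,\dots$:
   - Give the menu $M$ to level $\ell$, which computes its $\nu_t$ and $\hat f_t$.
   - With probability $q_\ell$, play an action drawn from $\nu_t$, give the observation to level $\ell$ alone, and end the round.
   - Otherwise, keep in $M$ only the actions whose estimate is within $\Delta_\ell/4$ of the largest estimate on $M$.

Levels that are not reached receive the empty menu.

**Theorem 2.** *For every kernel and every admissible instance, Algorithm 2 satisfies*

$$
\mathbb ER^{\rm mt}(T)\le CL^6\sqrt{T\gamma_T^{\rm dil}}.
$$

The algorithm does not need to know $\gamma_T^{\rm dil}$. It uses linear algebra on at most $AT$ feature vectors and smooth concave maximization over a simplex. Its running time is therefore polynomial in $A$, $B$ and $T$.

### 3.2 A matching lower bound

A lower bound needs some condition, since a kernel that ignores the action can have large information gain and zero regret. Fix any action $x_0$. Let $k_0$ be the kernel of the subspace $\{f:f(i,x_0)=0\text{ for all }i\}$.

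**Theorem 3.** *For every kernel,*

$$
R^\star(T)\ge cL^{-8}\min\Big\{T,\sqrt{T\gamma_T^{\rm dil}(k_0)}\Big\}.
$$

*In particular, Theorems 2 and 3 give (1) in both of the following cases.*

1. *The action $x_0$ has reward zero for every function in the RKHS. Then $k_0=k$.*
2. *The kernel is a product $k_{\mathcal T}(i,i')k_{\mathcal X}(x,x')$, both diagonals are at most one, and $k_{\mathcal X}$ has rank at least two. Then $\gamma_T^{\rm dil}(k_0)\ge c_{\mathcal X}\gamma_T^{\rm dil}(k)$, where $c_{\mathcal X}>0$ depends only on $k_{\mathcal X}$ and $x_0$.*

As a first example, let $B=1$ and let a task be any menu of $A\le T$ vectors in the unit ball of $\ell_2$, one of them zero. A set of $m$ tasks contributes at most $\min\{mA\ln(1+T),T/m\}$ to the supremum in (1). Orthonormal menus attain this up to logarithms. The minimax regret is thus $\widetilde\Theta(A^{1/4}T^{3/4})$, while the dimension-free upper bounds of [1, 10] scale as $A^{1/2}T^{3/4}$.

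### 3.3 Arbitrary graphs and continuous contexts

Consider a product kernel on $N$ tasks. Let $\gamma^{\rm st}(\tau)$ be the information gain of $k_{\mathcal X}$. Let $\kappa_1\ge\dots\ge\kappa_N$ be the pivots of the task features $k_{\mathcal T}(i,\cdot)$, given $\{0\}$.

**Corollary 1.** *In case 2 of Theorem 3, with constants depending only on $c_{\mathcal X}$,*

$$
R^\star(T)=\widetilde\Theta\big(\min\{T,\sqrt{T\Phi}\}\big),
\qquad
\Phi=\max_{1\le m\le N}\ m\,\gamma^{\rm st}\Big(\frac{B^2T\kappa_m^2}{m^2}\Big).
$$

In the gang of bandits, the task Gram matrix is $(I+\mathcal L)^{-1}$ for a weighted graph Laplacian $\mathcal L$. The pivots then have an electrical meaning. Join every vertex to the ground by a unit resistor. Repeatedly select the vertex with the largest effective resistance to the ground, and short it to the ground. The $m$-th resistance recorded is $\kappa_m^2$.

The tasks of [19] have norm at most one, say, and lie within $\epsilon\le1$ of their average. They belong to the ball with $B^2=2N$ for the clique kernel with parameter $b=\epsilon^{-2}$. Here $B^2\kappa_1^2\asymp1+N\epsilon^2$, and $B^2\kappa_m^2\asymp N\epsilon^2$ for $m\ge2$. For this ball,

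$$
\Phi\asymp\gamma^{\rm st}(T)+\max_{m\le N}m\,\gamma^{\rm st}(N\epsilon^2T/m^2),
\qquad\text{whereas}\qquad
\gamma_T^{\rm mt}\gtrsim N\gamma^{\rm st}(\epsilon^2T).
$$

Continuous action sets are handled by discretization.

**Corollary 2.** *Let $\mathcal I=[0,1]^p$, $\mathcal X=[0,1]^d$ and $B=1$. Let $k$ be the Matérn kernel of smoothness $\nu>0$ on $[0,1]^{p+d}$. Up to powers of $\ln T$ and constants depending on the kernel,*

$$
R^\star(T)\asymp
\begin{cases}
T^{\frac{\nu+d}{2\nu+d}}&\text{if }\nu\le d/2,\\[4pt]
T^{\frac{2\nu+3p+2d}{4\nu+4p+2d}}&\text{if }\nu>d/2.
\end{cases}
$$

The first rate is that of a single task. The second is below $T^{3/4}$ for every context dimension. In contrast, the exponent of $\sqrt{T\gamma_T^{\rm mt}}$ is $\frac{\nu+p+d}{2\nu+p+d}$. It is strictly larger for every $p\ge1$, and it tends to one as $p$ grows.

## 4 Multitask Active Learning

In the active protocol of [19], the learner is given a finite set $S$ of tasks. In every round it names an action for each task, and observes the reward in one task of its choice. The regret is averaged over $S$ and summed over rounds. Let $R^\star_{\rm AL}(T,S)$ be its minimax expected value over functions with $\|f\|\le B$ and $|f|\le1$ on $S\times\mathcal X$.

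**Corollary 3.** *The upper bound of Theorem 2 and the lower bound of Theorem 3 both hold for $\sup_SR^\star_{\rm AL}(T,S)$.*

Thus, whenever (1) holds, choosing the task gains only logarithmic factors on the hardest target set.

## 5 Future Directions

Our upper bound requires the task sequence to be fixed in advance. This cannot be dropped for general kernels. Jin [13] shows that adaptive menus of $d$ actions in dimension $d$ force regret $\Omega(d^{3/4}\sqrt T)$ for $T\ge d^2$, although $\gamma_T^{\rm dil}=\widetilde O(d)$ there. The adaptive rate for an arbitrary kernel remains open.

Formula (1) describes the hardest task sequence, and a given task distribution may be easier. We have also assumed that $k$ and $B$ are known, and we have not optimized the powers of $L$.

## References

[1] N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.

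[2] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.

[3] K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning, 2001.

[4] R. Camilleri, J. Katz-Samuels and K. Jamieson. High-dimensional experimental design and kernel bandits. ICML, 2021.

[5] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré, 2012.

[6] N. Cesa-Bianchi, C. Gentile and G. Zappella. A gang of bandits. NeurIPS, 2013.

[7] A. Deshmukh, U. Dogan and C. Scott. Multi-task learning for contextual bandits. NeurIPS, 2017.

[8] T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. Math. Comp., 1980.

[9] T. Evgeniou, C. Micchelli and M. Pontil. Learning multiple tasks with kernel methods. JMLR, 2005.

[10] D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.

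[11] H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.

[12] J. Hübotter, B. Sukhija, L. Treven, Y. As and A. Krause. Transductive active learning: theory and applications. NeurIPS, 2024.

[13] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

[14] Z. Karnin and E. Liberty. Online PCA with spectral bounds. COLT, 2015.

[15] J. Kiefer. Optimum designs in regression problems, II. Ann. Math. Statist., 1961.

[16] A. Krause and C. S. Ong. Contextual Gaussian process bandit optimization. NeurIPS, 2011.

[17] C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

[18] J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.

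[19] P. G. Sessa, P. Laforgue, N. Cesa-Bianchi and A. Krause. Multitask learning with no regret: from improved confidence bounds to active learning. arXiv:2308.01744, 2023.

[20] M. Valko, N. Korda, R. Munos, I. Flaounas and N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI, 2013.

[21] V. Vovk. Competitive on-line statistics. Int. Statist. Review, 2001.

[22] S. Wu and A. Amini. Laplacian kernelized bandit. arXiv:2601.00461, 2026.

# Supplementary Material

Each argument involves finitely many features, so we may work in their span. We use $L\ge6$, $K+2\le L$, $\log_2D+1\le L$, $\ln(1+2B^2T)\le L$ and $e^L\ge16AT$. In terms of $\phi$, the quantity $\gamma(S\times\mathcal X,B^2T/|S|)$ is the largest log-determinant of a design of total weight $T/|S|$.

## A Multitask Regression

### A.1 Three lemmas

**Lemma 1.** *Let $\phi_1,\dots,\phi_n$ have norm at most $B$.*

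*(a) If each is at distance at least $r$ from the span of its predecessors, then for $w\ge0$,*

$$
\ln\det\Big(I+w\sum_j\phi_j\phi_j^\top\Big)\ge n\ln(1+wr^2).
$$

*(b) If all are within distance $r$ of a subspace of dimension $h$, then for nonnegative weights of total at most $\tau$,*

$$
\ln\det\Big(I+\sum_jw_j\phi_j\phi_j^\top\Big)\le h\ln(1+\tau B^2)+\tau r^2.
$$

*Proof.* (a) Adding $\phi_j$ multiplies the determinant by $1+w\phi_j^\top M^{-1}\phi_j$, where $M$ is the previous matrix. Since $M$ is the identity on the orthogonal complement of the predecessors, this factor is at least $1+wr^2$.

(b) Fischer's inequality bounds the determinant of a positive definite matrix by the product of the determinants of its diagonal blocks. On the subspace, all eigenvalues are at most $1+\tau B^2$. On its complement, use $\ln\det(I+M)\le\operatorname{tr}M$. ∎

**Lemma 2.** *Suppose that $\operatorname{load}(i\mid V)\le\mu$. Then every $u\perp V$ satisfies*

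$$
|u|_i^2\le L\mu\big(u^\top C(i\mid V)u+\|u\|^2/D\big).
$$

*Hence $\sum_l|u_l|_i^2\le L^2\mu$ for every orthonormal family of at most $D$ vectors in $V^\perp$.*

*Proof.* The projection of $\phi=\phi(i,x)$ onto $V^\perp$ is $\sum_sP_s\phi$ plus a remainder. By the definition of pivots, $\|P_s\phi\|^2\le r_{2^s}^2\le2^{-s}\mu$, and the remainder has squared norm at most $r_D^2\le\mu/D$. Take inner products with $u$ and apply Cauchy–Schwarz to these at most $L$ terms. The second claim follows from $\operatorname{tr}C(i\mid V)\le\log_2D$. ∎

**Lemma 3.** *Let $p_1,\dots,p_T$ be seminorms with $\sum_tp_t(u)^2\le E\|u\|^2$ for all $u$. Let $0\preceq Q_t\preceq I$ be monotone in $t$. Then*

$$
\sum_tp_t(Q_tu)^2\le L^2E\|u\|^2.
$$

*If $Q_t$ projects onto $V_t^\perp$ for increasing subspaces $V_t$, it suffices to assume $\sum_{s\le t}p_s(u)^2\le E\|u\|^2$ for all $t$ and all $u\perp V_t$.*

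*Proof.* By reversing time if needed, assume that $Q_t$ decreases. Let $h=\lceil\log_2T\rceil$, and set $Q_t=0$ and $p_t=0$ for $t>T$. For a dyadic interval $J=[a,b]\subseteq[1,2^h]$, put $Q_J=Q_a-Q_{b+1}$.

The interval $[t,2^h]$ is a disjoint union of at most $L$ dyadic intervals, and $Q_t$ is the sum of the corresponding $Q_J$. Therefore

$$
\sum_tp_t(Q_tu)^2\le L\sum_J\sum_{t\le\min J}p_t(Q_Ju)^2\le LE\sum_J\|Q_Ju\|^2.
$$

In the projection case, the last step is valid because $Q_Ju\perp V_{\min J}$. Finally, $Q_J^2\preceq Q_J$, and for each of the at most $L$ interval lengths the $Q_J$ sum to $Q_1\preceq I$. ∎

### A.2 Proof of Proposition 1

Suppose that size $n$ is used $m=D/n$ times. These steps select $D$ features from a set $S$ of at most $m$ tasks. Each feature has squared distance more than $D^2/(nT)=mD/T$ from the span of its predecessors. Give each the weight $T/(mD)$, for a total of $T/m\le T/|S|$. Lemma 1(a) gives $\gamma_T^{\rm dil}\ge D\ln2$.

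Without overflow, step 1 adds fewer than $D$ directions per size, hence at most $LD$ in all. The vectors added by step 2 up to round $t$ are orthonormal, and each has quadratic form larger than $D$ under $\sum_{s\le t}C_s$. This operator has trace at most $LD^2$, so there are at most $LD$ such vectors.

For $u\perp V_t$, apply Lemma 2 with $\mu=D^2/T$ to each round $s\le t$. The stopping rule of step 2 gives

$$
\sum_{s\le t}|u|_{i_s}^2\le L\Big(\sum_{s\le t}u^\top C_su+\frac{tD}{T}\|u\|^2\Big)\le2LD\|u\|^2.\qquad∎
$$

### A.3 Proof of Theorem 1

Write $R_j^\perp=R_j-G_j$. Lagrange multipliers give

$$
u^\top R_j^\perp u=\max_{w\perp V_t}\big\{2u^\top w-w^\top(\Lambda_t+2^jI)w\big\}.
\tag{5}
$$

Thus $0\preceq2^jR_j^\perp\preceq I$, the range of $R_j^\perp$ lies in $V_t^\perp$, and $R_j^\perp$ decreases with $t$. For fixed $\Lambda_t$, formula (5) also shows that $G_j$ increases when the subspace is enlarged.

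**The design.** For a subspace $V$ with orthonormal basis $U$, let

$$
\Psi_V(\Lambda)=-\sum_{j=0}^K\ln\det\big(U^\top(\Lambda+2^jI)^{-1}U\big).
$$

The quadratic form of $(U^\top M^{-1}U)^{-1}$ at a vector $a$ is $\min\{w^\top Mw:U^\top w=a\}$, which is concave in $M$. Since $\ln\det$ is increasing and concave, $\Psi_V$ is concave. Its gradient is $\sum_jG_j$. A distribution $\nu_t$ maximizing $\Psi_{V_t}(\Lambda_t)$ therefore satisfies (3), even without the term $1/T$. The designs depend only on the tasks and menus.

Let $V$ be the final subspace. Enlarging $V_t$ to $V$, and then using concavity, gives

$$
\mathbb E_{\nu_t}v_t\le\operatorname{tr}\big[\nabla\Psi_V(\Lambda_t)(\Lambda_t-\Lambda_{t-1})\big]\le\Psi_V(\Lambda_t)-\Psi_V(\Lambda_{t-1}).
$$

Since $\Lambda_t\preceq B^2TI$, summing over rounds and using (3) yields

$$
\sum_t\max_{x\in M_t}v_t(i_t,x)\le(K+1)\dim V\,\ln(1+B^2T)+1\le3L^3D.
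\tag{6}
$$

**The variance error.** Fix $t$ and $z=(i_t,x)$, and put $w(z')=\phi(z)^\top W_t\phi(z')$. The contraction $Z_j$ commutes with $\Lambda_t$, so $Z_j\Lambda_tZ_j\preceq R_j^{-1}$. Also $G_jR_j^{-1}G_j=G_j$. By Cauchy–Schwarz over $j$,

$$
\sum_{s\le t}\mathbb E_{\nu_s}w^2=\phi(z)^\top W_t\Lambda_tW_t^\top\phi(z)\le Lv_t(z).
\tag{7}
$$

For $s<t$, let $X_s=w(z_s)y_s/q$ if round $s$ is observed, and $X_s=0$ otherwise. These variables are independent. Put $b=\sqrt{v_t(z)/q}$. As $\mathbb E[y_s^2\mid z_s]\le2$,

$$
\sum_{s<t}\mathbb EX_s=\phi(z)^\top W_t\Lambda_{t-1}\theta,
\qquad
\sum_{s<t}\mathbb EX_s^2\le2Lb^2.
$$

If $b=0$, all the $X_s$ vanish almost surely. Otherwise, apply the inequality $e^{\operatorname{clip}(a;1)}\le1+a+a^2$, valid for all real $a$, to $a=\pm X_s/b$. Markov's inequality gives

$$
\mathbb P\Big(\Big|\hat f_t(z)-\sum_{s<t}\mathbb EX_s\Big|>4Lb\Big)\le2e^{-2L}.
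$$

With probability at least $1-1/T$, none of these at most $AT$ events occurs.

The current round is included in $\Lambda_t$ but has no observation yet. By $|f|\le1$ and (7), the missing term satisfies

$$
|\phi(z)^\top W_t(\Lambda_t-\Lambda_{t-1})\theta|=|\mathbb E_{\nu_t}[wf]|\le\sqrt{Lv_t(z)}.
$$

**The bias error.** Put $Y_j=2^{-j}Z_j\Lambda_t$. Then $Y_j=I-2^{j+1}R_{j+1}$ for $j<K$, and $Y_K=2^{-K}\Lambda_t$. Each $Y_j$ lies between $0$ and $I$ and increases with $t$.

From $R_0=\sum_jR_jZ_j$ and $I-R_0\Lambda_t=R_0$, we obtain

$$
\theta-W_t\Lambda_t\theta=G_0\theta+\beta_t,
\qquad
\beta_t=R_0^\perp\theta+\sum_{j=0}^K(2^jR_j^\perp)Y_j\theta.
$$

Since $0\preceq G_0\preceq I$, we have $|\phi(z)^\top G_0\theta|\le\sqrt{v_t(z)}$.

To bound $\beta_t$, apply Lemma 3 three times. Let $\Pi_t$ project onto $V_t^\perp$.

1. By (2), $\sum_t|\Pi_tu|_{i_t}^2\le2L^3D\|u\|^2$ for all $u$.
2. The contractions $2^jR_j^\perp$ decrease and have range in $V_t^\perp$. Hence $\sum_t|2^jR_j^\perp u|_{i_t}^2\le2L^5D\|u\|^2$ for all $u$.
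3. The contractions $Y_j$ increase. Hence $\sum_t|2^jR_j^\perp Y_j\theta|_{i_t}^2\le2L^7D$.

As $\beta_t$ has at most $L$ terms, $\sum_t|\beta_t|_{i_t}^2\le2L^9D$.

**The overall error.** On the event above,

$$
|\hat f_t(z)-f(z)|\le6L\sqrt{v_t(z)/q}+|\beta_t|_{i_t}.
$$

By (6), the sum in the theorem is at most $216L^5D/q+4L^9D\le5L^9D/q$. ∎

## B Online Learning

### B.1 Proof of Theorem 2

Write $\gamma=\gamma_T^{\rm dil}$. Every feature satisfies $\ln(1+T\|\phi(z)\|^2)\le\gamma$. If $\gamma<1$, this gives $|f|\le\sqrt{2\gamma/T}$, and any algorithm meets the bound. Assume that $\gamma\ge1$.

The restart times depend only on the task sequence. Consider one run with $D\le T$. It uses at most $L$ levels. Attach an independent coin, action seed and noise variable to each pair of a round and a level. The menus of level $\ell$, including the empty ones, depend only on the variables of the lower levels. Conditionally on these, Theorem 1 applies to level $\ell$. The event that its conclusion fails at some level contributes at most $2L$ to the expected regret.

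Let $e_{t,\ell}$ be the largest error of level $\ell$ on its menu in round $t$. Call a menu at level $\ell$ *good* if it contains an optimal action and all its actions have gap at most $\Delta_\ell$. The menu at level $0$ is good. If a menu is good and $e_{t,\ell}\le\Delta_\ell/8$, then elimination keeps the optimal action and leaves gaps of at most $\Delta_\ell/4+2e_{t,\ell}\le\Delta_{\ell+1}$. So the next menu is good.

A round that stops at level $\ell$ therefore costs at most $\Delta_\ell$, unless $e_{t,\ell'}>\Delta_{\ell'}/8$ for some $\ell'<\ell$. In that case take the first such $\ell'$. Since menus are nested, the round costs at most $\Delta_{\ell'}\le64e_{t,\ell'}^2/\Delta_{\ell'}$.

A round stops at level $\ell$ with probability at most $q_\ell$. Moreover $q_\ell\Delta_\ell\le\alpha$, with equality at every level that eliminates. The expected regret of the run is thus at most

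$$
L\Big(T\alpha+\frac{320L^9D}{\alpha}+2\Big)\le CL^6\sqrt{TD}.
$$

The same bound is trivial for a run with $D>T$. By Proposition 1, every value of $D$ used is at most $2\gamma/\ln2\le3\gamma$. Summing over these powers of two proves the theorem. ∎

### B.2 Proof of Theorem 3

We work in the RKHS of $k_0$, with features $\phi=Bk_0(z,\cdot)$. In this space every task has optimal reward at least zero. Put $g=\min\{T,\gamma_T^{\rm dil}(k_0)\}$, and assume $g>0$. Fix a finite set $S_0$ with $\gamma(S_0\times\mathcal X,B^2T/|S_0|)\ge g/2$.

We use the following two-point inequality. If $X_+,X_-\ge0$ and $X_++X_-\ge b$ pointwise, integrating against the minimum of the two densities gives

$$
\mathbb E_+X_++\mathbb E_-X_-\ge b\big(1-\operatorname{TV}(\mathbb P_+,\mathbb P_-)\big).
\tag{8}
$$

Suppose first that $g<8L$. Take the longest feature $\phi(i,x)$ on $S_0\times\mathcal X$. Its squared norm is at least $g/(2T)$. Reveal only task $i$, and choose $\theta$ parallel to this feature with $f(i,x)=\pm\delta$, where $\delta=\min\{\|\phi(i,x)\|,1/(2\sqrt T)\}$. Both instances are admissible, and the two gaps of any action sum to at least $\delta$. Pinsker's inequality gives $\operatorname{TV}\le1/2$. By (8), $R^\star(T)\ge T\delta/4\ge c\sqrt{Tg/L}$.

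From now on, $g\ge8L$, and $D$ is the largest power of two not exceeding $g/(8L)$.

**Step 1: some task always has a large load.** Let $\mu(V)=\max_{i\in S_0}\operatorname{load}(i\mid V)$. We claim that

$$
D^2/T\le\mu(V)\le DB^2\qquad\text{whenever }\dim V<D.
\tag{9}
$$

The upper bound is immediate. For the lower bound, let $n\ge1$ be the smallest power of two with $n\ge D/|S_0|$. Add to $V$ the first $n-1$ pivot directions of every task in $S_0$. The resulting subspace has dimension at most $3D$. All features of $S_0$ lie within squared distance $\mu(V)/n\le\mu(V)|S_0|/D$ of it. Lemma 1(b) gives

$$
4DL\le g/2\le3DL+T\mu(V)/D,
$$

which proves (9).

**Step 2: a set of tasks with comparable loads.** Start from $V=\{0\}$. Repeatedly choose a task and a size $n$ attaining $\mu(V)$, and add the first $n$ pivot directions to $V$. Stop when $\dim V\ge D$. The final dimension is less than $2D$.

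Classify the steps by their size $n$ and by the interval $[\mu,2\mu)$ containing $\mu(V)$, where $\mu\in\{2^sD^2/T:s\ge0\}$. By (9) there are at most $L^2$ classes. Some class $(n,\mu)$ therefore consists of $m$ steps with

$$
D/L^2\le mn\le2D.
$$

Let $S$ be the set of tasks used in this class, so that $|S|\le m$. Let $V$ now denote the subspace just before the first step of the class, and put $\rho^2=\mu/n$.

The class supplies $mn$ features. After projection onto $V^\perp$, each is at distance at least $\rho$ from the span of its predecessors. Also $\mu(V)<2\mu$, so Lemma 2 gives

$$
\sum_l|u_l|_i^2\le2L^2n\rho^2
\tag{10}
$$

for every $i\in S$ and every orthonormal family of at most $D$ vectors in $V^\perp$.

**Step 3: directions that are hard to detect.** Let $s_j$ and $u_j$ be the pivots and pivot directions of all the features on $S\times\mathcal X$, given $V$. Put weight $\rho^{-2}$ on each of the $mn$ projected features from Step 2. The total weight is $mn^2/\mu\le2T$. The two parts of Lemma 1 give, for every $j$,

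$$
mn\ln2\le(j-1)L+mn\,s_j^2/\rho^2.
$$

For $j^*=\lceil mn/(4L)\rceil\le D$, this implies $s_{j^*}\ge\rho/2$.

Let $J=\{\lceil j^*/2\rceil,\dots,j^*\}$, so that $mn/(8L)\le|J|\le mn$. For each $j\in J$ there are a task $i(j)\in S$ and an action $x$ with

$$
\langle u_j,\phi(i(j),x)\rangle=s_j\ge\rho/2.
\tag{11}
$$

Put $\sigma=s_{\lceil j^*/2\rceil}$. Since $s_l^2\le\sum_{i\in S}|u_l|_i^2$, inequality (10) gives $(j^*/2)\sigma^2\le2L^2mn\rho^2$. By the definition of pivots, we conclude that

$$
\sum_{j\in J}\langle u_j,\phi(z)\rangle^2\le\sigma^2\le16L^3\rho^2
\qquad\text{for all }z\in S\times\mathcal X.
\tag{12}
$$

**Step 4: the prior.** Reveal the tasks of $S$ cyclically. As $m\le T$, each appears at least $T/(2m)$ times. Set

$$
\pi=\frac1{2^{11}L^3n},
\qquad
a^2=\min\Big\{\frac1m,\ \frac{|J|}{32LT\sigma^2}\Big\}.
$$

Since $|J|\le T$, we have $a^2\sigma^2\le1/(32L)$.

Split $J$ into at most $m$ groups of size at most $n$. Each group independently draws at most one of its indices, each index having probability $\pi$. Let $\theta$ be the sum of $\pm au_j$ over the drawn indices, with independent uniform signs. Then $\|\theta\|\le1$.

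Fix $j\in J$ and $i=i(j)$. Let $\eta_j$ be the contribution to $\theta$ of the groups that do not contain $j$. Let $E_j$ be the event that all of the following hold:

1. The indices $l$ drawn by those groups satisfy $\sum_l|u_l|_i^2\le\rho^2/(128L)$.
2. $|\eta_j|_i\le a\rho/8$.
3. $|\eta_j|_{i'}\le1/2$ for every $i'\in S$.

By (10) and Markov's inequality, the first condition fails with probability at most $1/8$. Given the first condition, Hoeffding's inequality for the signs bounds the failure probability of the second by $2Ae^{-L}\le1/8$. By (12) and Hoeffding's inequality, the third fails with probability at most $2mAe^{-4L}\le1/8$. Hence $\mathbb P(E_j)\ge1/2$.

On $E_j$, both parameters $\eta_j\pm au_j$ are admissible, because $a\sigma\le1/2$. In task $i$, their optimal rewards are at least $3a\rho/8$ and $0$ respectively, by (11). The two rewards of any fixed action sum to at most $a\rho/4$. So the two gaps of every action sum to at least $a\rho/8$.

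**Step 5: the regret.** Fix a learner. Let $\operatorname{TV}_j$ be the total variation distance between the laws of the history under $\eta_j+au_j$ and $\eta_j-au_j$. The divergence from the law under $\eta_j$ to either of these is

$$
\operatorname{KL}_j=\frac{a^2}2\,\mathbb E_{\eta_j}\sum_t\langle u_j,\phi(z_t)\rangle^2,
$$

where $z_t$ is the queried pair. Pinsker's inequality and the triangle inequality give $\operatorname{TV}_j\le\sqrt{2\operatorname{KL}_j}$.

The law of $\eta_j$ is that of $\theta$ conditioned on the group of $j$ drawing nothing. This event has probability at least $1/2$, so the conditioning at most doubles the expectation of a nonnegative variable. By (12),

$$
\sum_{j\in J}\mathbb E\operatorname{KL}_j\le a^2T\sigma^2\le|J|/32.
$$

Jensen's inequality then gives $\sum_j\mathbb E\operatorname{TV}_j\le|J|/4$.

Among indices with the same task $i(j)$, the events $\{j\text{ is drawn}\}\cap E_j$ are disjoint, by (11) and the first condition in $E_j$. We may therefore add the regrets incurred in task $i(j)$ on these events. Applying (8) conditionally on the groups that do not contain $j$,

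$$
R^\star(T)\ge\sum_{j\in J}\frac\pi2\cdot\frac T{2m}\cdot\frac{a\rho}8\,\big(\mathbb P(E_j)-\mathbb E\operatorname{TV}_j\big)\ge\frac{\pi|J|\,Ta\rho}{128\,m}.
$$

Here $\pi|J|/m\ge cL^{-4}$. Since $\mu\ge D^2/T$ and $D\ge g/(16L)$,

$$
a^2\rho^2\ge\min\Big\{\frac{\mu}{mn},\ \frac{|J|}{512L^4T}\Big\}\ge\frac{cD}{L^7T}\ge\frac{c'g}{L^8T}.
$$

Thus $R^\star(T)\ge cL^{-8}\sqrt{Tg}$.

**Product kernels.** Write $k_{\mathcal X}(x,x')=k_{\mathcal X,0}(x,x')+e(x)e(x')$, where $k_{\mathcal X,0}$ is the kernel of the functions vanishing at $x_0$, and $|e|\le1$. Then $k_0=k_{\mathcal T}k_{\mathcal X,0}$. By the rank assumption, $c_0=\max_xk_{\mathcal X,0}(x,x)$ lies in $(0,1]$. Let $x_1$ attain it.

By Fischer's inequality, the log-determinant of a design for $k$ is at most the sum of those for $k_0$ and for $k_{\mathcal T}(i,i')e(x)e(x')$. The latter is reproduced under $k_0$ by moving each weight from $(i,x)$ to $(i,x_1)$ and multiplying it by $e(x)^2/c_0$. Concavity in the total weight gives $\gamma_T^{\rm dil}(k)\le(1+1/c_0)\gamma_T^{\rm dil}(k_0)$. We may take $c_{\mathcal X}=c_0/2$. ∎

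### B.3 Proof of Corollary 1

We show that $\Phi\le\gamma_T^{\rm dil}\le2L\Phi$.

For the lower bound, let $S$ consist of the first $m$ pivot tasks, with Gram matrix $K_S$. Use on each task the same design of weight $B^2T/m^2$, and let $K_w$ be its weighted action Gram matrix. Summing Lemma 1(a) over the eigenvalues of $K_w$ gives

$$
\ln\det(I+K_S\otimes K_w)\ge m\ln\det(I+\kappa_m^2K_w).
$$

Optimizing the design and $m$ gives $\gamma_T^{\rm dil}\ge\Phi$.

For the upper bound, take any $S$ of size $m$, and put $\tau=B^2T/m$. If $\tau<1$, then $\gamma(S\times\mathcal X,\tau)\le\max_zk(z,z)\le2\gamma^{\rm st}(\kappa_1^2)\le2\Phi$.

Otherwise let $h=\lfloor\log_2m\rfloor$, so that $h+1\le L$. Split the task features of $S$ into their projections on the dyadic pivot blocks $s=0,\dots,h-1$ and a remainder, indexed by $s=h$. Part $s$ spans at most $2^{s+1}$ dimensions, and its vectors have norm at most $\kappa_{2^s}$.

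Apply Fischer's inequality along an orthonormal basis of each part. Every basis vector yields a single-task design, and within part $s$ the weights of these designs total at most $\tau\kappa_{2^s}^2$. By concavity and $m\ge2^s$, part $s$ contributes at most

$$
2^{s+1}\gamma^{\rm st}\big(\tau\kappa_{2^s}^2/2^{s+1}\big)\le2\Phi.
$$

Summing over $s$ finishes the proof. ∎

### B.4 Proof of Corollary 2

Constants here may depend on the kernel. The Matérn feature map is Hölder continuous. A dyadic action grid of size polynomial in $T$ therefore approximates every feature within $T^{-2}$, and restricting play to the grid costs $O(1)$ regret. Conversely, rounding a learner's actions to the grid changes the law of its observations by at most $T^{-3/2}$ in total variation, and increases its expected regret by $O(1)$. So we may work on the grid, where $L=O(\ln T)$.

The RKHS is norm-equivalent to the Sobolev space of order $\nu+(p+d)/2$. Partition the domain into cubes of dyadic side $\delta$. We use two standard facts.

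- On each cube, a bounded linear map into polynomials of fixed degree approximates every $f$ uniformly within $C\delta^\nu\|f\|$. This is the Bramble–Hilbert lemma [8] combined with Sobolev embedding. By duality, the features of the cube lie within $C\delta^\nu$ of a subspace of bounded dimension.
- By scaling, a smooth bump supported inside a cube, with height $c\delta^\nu$ at its center, has norm at most one.

A set $S$ of $m$ tasks meets at most $\min\{m,\delta^{-p}\}\delta^{-d}$ cubes. Lemma 1(b) gives

$$
\gamma(S\times\mathcal X,T/m)\le CL\min\{m,\delta^{-p}\}\delta^{-d}+CT\delta^{2\nu}/m.
$$

Let $m_*=T^{p/(2\nu+2p+d)}$. For $m\le m_*$, take $\delta\asymp(m^2/T)^{1/(2\nu+d)}$. The bound becomes $CLm^{(2\nu-d)/(2\nu+d)}T^{d/(2\nu+d)}$, which is monotone in $m$. For $m>m_*$, keep the value of $\delta$ chosen at $m_*$. Hence

$$
\gamma_T^{\rm dil}\le CL\max\big\{T^{d/(2\nu+d)},\ T^{(p+d)/(2\nu+2p+d)}\big\}.
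\tag{13}
$$

For the reverse inequality, take $x_0=0$, where all the bumps vanish. Choose either $m=1$ or $m=\delta^{-p}\asymp m_*$, with $\delta$ as above. Let $S$ consist of $m$ centers of context cells. Then $S\times\mathcal X$ contains $n=m\delta^{-d}$ cube centers.

The bumps show that the $k_0$-feature of each center is at distance at least $c\delta^\nu$ from the span of the others. Since $T\delta^{2\nu}/(mn)\asymp1$, Lemma 1(a) gives $\gamma_T^{\rm dil}(k_0)\ge cn$. The two choices of $m$ give the two terms of (13).

The first term dominates exactly when $\nu\le d/2$. Theorems 2 and 3 now give the stated rates. ∎

## C Active Learning

### C.1 Proof of Corollary 3

For the upper bound, name in each task the action that Algorithm 2 would play if that task were revealed next. Then query a uniformly random task of $S$, and update the algorithm accordingly. The queried tasks can be drawn in advance. The expected active regret equals the expected online regret on this sequence, so Theorem 2 applies.

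For the lower bound, use the set $S$ and the prior of Appendix B.2, or the single task used there when $g<8L$. Inequality (12) holds on all of $S\times\mathcal X$, so the bound on the divergences holds however the queried tasks are chosen. Each task has total weight $T/|S|\ge T/m$ in the active regret. Step 5 therefore applies to the named actions without further change. ∎
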